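# PRICED BY A CUT, NOT BY A COUNT: DISTRIBUTION-SPECIFIC SAMPLE COMPLEXITY OF LOOKUP TABLES IN HARD-ATTENTION TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## Abstract

On worst-case inputs, an entry of a Transformer's lookup table needs as much data as a dense weight. We determine what it needs on any given input distribution. The setting is binary classification by hard-attention Transformers with gated lookup injection, in exact arithmetic and with one fixed positional encoding. Widths and depth lie between an absolute constant and the context length, and the table starts in the first half of the stack.

A minimum cut in the graph joining prompts to their keys, plus an explicit term for the dense weights, determines three quantities up to absolute constants: the VC dimension on *every* set of prompts, the Rademacher complexity of *every* sample, and the agnostic minimax risk under *every* input distribution. This holds for real tables, and for quantised tables with polylogarithmically many bits per row and layer. For real tables it also gives the realisable risk from $N$ examples, when $N$ exceeds a constant and no prompt has probability above $1/N$.

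The main step is a single frozen backbone that attains the cut on all distributions. It follows that dense weights cost their worst-case amount on every distribution without heavy prompts, whereas on Zipfian tokens of exponent above one the cost of a table is bounded independently of its number of rows.

## 1 Introduction

Several recent language models keep a large share of their parameters in tables indexed by the input, such as per-layer embeddings and $n$-gram memories (Google DeepMind, 2025; Cheng et al., 2026). A prompt reads only the rows of its own keys, so these tables are cheap to serve. Anonymous (2026) asked what they cost in data. For *gated lookup injection* (GLI) in hard-attention Transformers, that paper builds a set of prompts on which table entries shatter as many points per parameter as dense weights do.

Those prompts are designed for the purpose. Each names one row, and all data rows are named equally often. In text, keys are skewed, a prompt contains many of them, and most rows are seldom visited (Chen et al., 2026). Anonymous (2026) lists the distribution-free analysis as a limitation, and shows in its Remark 21 that counting only the rows a sample reads does not improve its bound. The cost of a table on the data one actually has was left open.

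**A cut in place of a count.** Let $P$ be a distribution on length-$T$ prompts over $K$ keys, and let $c$ be the capacity of one row, defined in (4). Choose a set $A$ of keys and pay $c$ for each. Then pay for every sampled prompt that uses a key outside $A$, at most one unit however many new rows it reads. At sample size $t$ the cheapest choice costs

$$D_P(t):=\min_{A\subseteq[K]}\Big\{c\,|A|+\sum_{x\notin A^T}\min\{1,tP(x)\}\Big\}.\tag{1}$$

This quantity governs learning in the four senses of Table 1.

**Table 1:** The cut law. Here $\Gamma_N(D):=N^{-1/2}\int_0^N D(t)\,t^{-3/2}\,dt$. Hypotheses are in Theorems 2 and 3.

| | Quantity | Order |
|---|---|---|
| (a) | VC dimension on a set $S$ of prompts | $D_{\mathrm{Unif}(S)}(\lvert S\rvert)$ |
| (b) | Rademacher complexity of $N$ prompts with empirical law $\hat P$ | $\Gamma_N(D_{\hat P})$ |
| (c) | Agnostic minimax excess risk under $P$ | $\Gamma_N(D_P)$ |
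| (d) | Realisable minimax risk under $P$ | $D_P(N)/N$ |

Our contributions, all in the model of Section 2, are:

- **An upper bound that adapts to the data.** Theorem 2 bounds all four quantities for every frozen backbone. Training the backbone adds one explicit term. The learners do not need to know $P$.
- **One witness for all distributions, our main result.** Theorem 3 gives a frozen backbone that attains (a)–(c) on every input, for real or quantised tables. It attains (d) for real tables when no prompt is heavy. The prompts carry no markers or other help.
- **Learning curves on Zipfian tokens.** For exponent $\alpha>1$, and sample sizes up to exponential in $T$, rows beyond the first $(TN/c)^{1/\alpha}$ change the risk by at most a constant factor. Two sources with the same token frequencies can differ in sample complexity by a power of $T$ (Corollary 4).
- **A separation from dense and state-keyed parameters.** Dense weights, and memories of at most $T^2$ rows addressed by the hidden state, obey lower bounds that no distribution without heavy prompts can reduce (Corollary 5, Proposition 6).

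## 2 Setup

### 2.1 Backbone and table

We use the model of Yang et al. (2026) and Anonymous (2026), with uniform widths. A prompt is a key sequence $x=(x_0,\dots,x_{T-1})\in[K]^T$, with $T$ even. There are $L$ residual blocks of width $d$, without normalisation. Each has causal average-hard attention with $H\ge2$ heads of dimension $d/H\ge3$, followed by a feed-forward network (FFN) with two hidden ReLU layers of width $d$. A head averages the values at the visible positions of largest score. Each block $\ell\in\Lambda\subseteq[L]$ ends with the injection

$$h_i\leftarrow h_i+P^{(\ell)}_{\rm out}\Big(\mathrm{ReLU}\big(P^{(\ell)}_{\rm in}h_i\big)\odot\big(P^{(\ell)}_{\rm proj}h_i^{(0)}+E^{(\ell)}[x_i]\big)\Big),\tag{2}$$

where $E^{(\ell)}[k]\in\mathbb R^p$ is slice $\ell$ of row $k$. The label is the sign of a linear function of the last position's final state.

The table has precision $b$. Its entries are real if $b=\infty$ and lie in $\{0,\dots,2^b-1\}$ otherwise. All other weights are real and form the *backbone* $\beta$. Arithmetic is exact. We write $\mathcal F_\beta$ for the classifiers obtained by varying only the table, and $\mathcal F=\bigcup_\beta\mathcal F_\beta$.

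The input embedding $h^{(0)}$ is fixed, and the upper bounds allow any choice of it. The lower bounds use one coordinate for the key, the positional encoding of Section B.4, and zeros elsewhere. That encoding has $O(1)$ coordinates and depends only on $T$.

Logarithms are binary, and $\lesssim,\gtrsim,\asymp$ hide absolute constants. Throughout, for a large absolute constant $C_0$, we assume

$$C_0\le p\le d\le T,\qquad L\le T,\qquad \min\Lambda\le L-C_0,\qquad pb\ge C_0\log^2(TK).\tag{3}$$

For real tables this places no restriction on $K$.

### 2.2 Row capacity and the cut profile

The capacities of one row and of the backbone are

$$c:=p\sum_{\ell\in\Lambda}\min\{b,\,(L-\ell+1)\log T\},\qquad V:=d^2L^2\log T.\tag{4}$$

The depth weighting in $c$ and its saturation at $b$ bits come from Anonymous (2026).

**Definition 1 (Profiles).** The *table profile* is $D_P$ of (1). The *full profile* is $\bar D_P:=D_P+D^{\rm bb}_P$, where

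$$D^{\rm bb}_P(t):=\min\Big\{V,\ \sum_x\min\{1,tP(x)\}\Big\}.$$

To see (1) as a minimum cut, join a source to each prompt with capacity $\min\{1,tP(x)\}$, each prompt to its keys with infinite capacity, and each key to a sink with capacity $c$. On a sample it can therefore be computed in polynomial time, without labels.

For a class $\mathcal G$, the Rademacher complexity of $x^1,\dots,x^N$ is $\mathbb E\sup_{f\in\mathcal G}\frac1N\sum_n\epsilon_nf(x^n)$, with independent uniform signs $\epsilon_n$. The agnostic minimax excess risk is

$$\inf_{\hat f}\ \sup\ \Big(\mathbb E\,\mathrm{err}(\hat f)-\min_{f\in\mathcal G}\mathrm{err}(f)\Big).$$

The supremum is over joint laws with input marginal $P$. The infimum is over all learners from $N$ independent examples, including improper ones that know $P$. The realisable risk restricts the supremum to labels given by a member of $\mathcal G$.

## 3 Upper Bound

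**Theorem 2 (Upper bound).** *Assume (3). For every backbone $\beta$, each quantity in Table 1 for $\mathcal F_\beta$ is at most an absolute constant times the listed order. The same holds for $\mathcal F$ with $\bar D$ in place of $D$. Every empirical risk minimiser attains (c), and the one-inclusion learner attains (d).*

*Proof sketch.* A layerwise sign count shows that the VC dimension on $A^T$ is $O(c|A|)$. At each scale $t$, the minimum cut then gives a set of prompts of VC dimension $O(D_P(t))$ whose complement has mass $O(D_P(t)/t)$. One scale gives (a) and (d). Summing over dyadic scales gives (b) and (c). The full proof is in Section A. □

## 4 Lower Bound

**Theorem 3 (Lower bound).** *Assume (3). There is a backbone $\beta^*$, depending only on the architecture, with the following properties.*

1. *For $\mathcal F_{\beta^*}$, quantities (a), (b) and (c) are at least an absolute constant times the listed order, for every set, sample, distribution and $N$.*
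2. *So is (d), provided $b=\infty$ and $C_0\le N\le1/\max_xP(x)$.*

*If $\min\Lambda\le L/2$, both statements also hold for $\mathcal F$ with $\bar D$ in place of $D$.*

In particular, for every set $S$ of prompts,

$$\mathrm{VCdim}(\mathcal F_{\beta^*}|_S)\asymp\min_{A\subseteq[K]}\big\{c|A|+|S\setminus A^T|\big\}.$$

For $K\ge2$ and $S=[K]^T$ the right side is $cK$, the worst-case rate of Anonymous (2026).

**The construction.** A maximum flow says which row should store the label of each prompt. The network cannot store that assignment, because a row has room for only a constant number of bits per prompt that it serves. It has to recompute an assignment from the rows that the prompt reads. We arrange this in four steps.

1. A concave program gives each key a price, and a prompt uses only its cheapest keys.
2. Each row stores one quadratic polynomial. A single attention head evaluates these at a hash of the prompt and picks the largest. Suitable polynomials balance the load on any distribution.
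3. Further hashes choose one of $\Omega(c)$ bit positions in the selected row. All hashes are computed in $O(1)$ layers from seeds kept in the table.
4. The remaining layers extract the chosen bit by the recursive retrieval of Yang et al. (2026).

Prompts sent to the same bit form a *cell*, and cells can be labelled independently. We show that their masses are small enough to match (1) at all scales together. The full proof is in Section B.

## 5 Consequences

### 5.1 Zipfian keys

Fix $\alpha>1$, let $K$ be even, and let $\pi_k\propto k^{-\alpha}$ on $[K]$. The *independent source* draws its $T$ keys independently from $\pi$. The *paired source* draws a pair $\{2j-1,2j\}$ with its $\pi$-mass, and then draws all $T$ keys independently from $\pi$ conditioned on that pair. Under both sources every position has law $\pi$.

**Corollary 4 (Learning curves).** *Let $T_*=T$ for the independent source and $T_*=1$ for the paired source. Put $N_0=c\,T_*^{1/(\alpha-1)}$. For $t\le(1+2^{-\alpha})^T$, with constants depending on $\alpha$,*

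$$D_P(t)\asymp\min\big\{t,\ cK,\ N_0^{1-1/\alpha}\,t^{1/\alpha}\big\}.$$

*If $N_0\le N\le(1+2^{-\alpha})^T$ and $K\ge(T_*N/c)^{1/\alpha}$, the agnostic minimax excess risk of $\mathcal F_{\beta^*}$ has order*

$$\Big(\frac{N_0}{N}\Big)^{1-1/\alpha}\ \ (\alpha<2),\qquad\sqrt{\frac{N_0}{N}}\,\log\frac{2N}{N_0}\ \ (\alpha=2),\qquad\sqrt{\frac{N_0}{N}}\ \ (\alpha>2).$$

*Proof.* Every prompt has mass at most $(1+2^{-\alpha})^{-T}$, so $D_P(t)=\min_A\{c|A|+tP(x\notin A^T)\}$. Also $P(x\notin A^T)\gtrsim\min\{1,T_*\pi(A^c)\}$, with a matching upper bound when $A$ is a union of pairs.

The tail of $\pi$ after $n$ keys is $O(n^{1-\alpha})$, and is $\Omega(n^{1-\alpha})$ for $1\le n\le K/2$. The empty set costs $t$. Sets of more than $K/2$ keys cost at least $cK/2$, and $[K]$ costs $cK$. Balancing $cn$ against $tT_*n^{1-\alpha}$ gives the third term, at $n\asymp(T_*t/c)^{1/\alpha}$. When this $n$ is below one, the term $t$ is the smaller. Integrating gives the risks. □

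Thus the risk stops depending on $K$, and token frequencies alone do not determine it. The context length, which enters the worst-case VC dimension only through $\log T$, enters $N_0$ polynomially for the independent source.

### 5.2 Dense and state-keyed parameters

**Corollary 5 (Dense weights).** *If $\min\Lambda\le L/2$ and $\max_xP(x)\le1/N$, the agnostic minimax excess risk of $\mathcal F$ is*

$$\asymp\ \min\{1,\sqrt{V/N}\}+\Gamma_N(D_P).$$

*Proof.* Here $D_P^{\rm bb}(t)=\min\{V,t\}$ for $t\le N$. Apply Theorems 2 and 3. □

The first term is the same for all such $P$. The table is statistically free, up to a constant factor, exactly when the second term is at most a constant times the first.

A *state-keyed memory* has rows with attached key vectors. It selects the row whose key vector has the largest inner product with a linear function of the hidden state, and adds a linear image of that row to the stream.

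**Proposition 6 (State-keyed memory).** *Let $\min\Lambda\le L/2$. Enlarge $\mathcal F$ by a state-keyed memory after every FFN, each with $K'\le T^2$ real rows of width $p$. For every $P$ with $\max_xP(x)\le1/N$, the agnostic minimax excess risk is $\gtrsim\min\{1,\sqrt{K'pL^2\log T/N}\}$.*

Take $\Lambda=[L]$, $b=\infty$ and $K'=K=T^2$, so that the two kinds of table have equally many entries. On the independent source with $\alpha>2$ and $N\le(1+2^{-\alpha})^T$, the input-keyed table contributes $O\big(\sqrt{cT^{1/(\alpha-1)}/N}\big)$. The state-keyed one forces risk $\Omega\big(\min\{1,\sqrt{cT^2/N}\}\big)$.

### 5.3 Quantised tables under other backbones

**Corollary 7.** *Let $b\le\log T$. The bounds of Theorem 2 for $\mathcal F_\beta$ hold for any fixed function of the prompt and the rows of its keys. This includes frozen networks with softmax attention and normalisation. Part 1 of Theorem 3 also holds for a frozen, unnormalised softmax backbone.*

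For such tables, (a)–(c) give the worst case over all frozen backbones of any design. Proposition 6 and Corollary 7 are proved in Section C.

## 6 Related Work

**Worst-case capacity.** The layerwise count and the depth weighting are due to Bartlett et al. (1998; 2019). Yang et al. (2026) characterise the VC dimension of hard-attention Transformers and introduce recursive retrieval. Anonymous (2026), the closest work, drives that retrieval from a table. These lower bounds choose their own inputs. Memorisation theorems handle arbitrary separated datasets (Vardi et al., 2022; Kajitsuka & Sato, 2025), but they choose the whole network after seeing the data and are tight up to logarithmic factors. For embedding models, Suzuki et al. (2023) and Papageorgiou (2026) give generalisation upper bounds.

**Fixed distributions.** Benedek & Itai (1991) characterise learnability under a known distribution by covering numbers. For general classes, knowing the distribution can save more than a constant factor in labels (Golovnev et al., 2019). Under the hypotheses of Theorem 3 it improves the minimax risk by at most a constant factor. The exponent $1-1/\alpha$ is familiar from memorising a single Zipfian feature (Hutter, 2021). Corollary 4 gives minimax rates when each input reads many rows.

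**Ideas used in the proof.** Our prices come from the program of Eisenberg & Gale (1959), which is closely related to lexicographically optimal flows (Megiddo, 1974; Fujishige, 1980). Encoding a near-optimal allocation by one weight per resource is the idea of Agrawal et al. (2018). Selection by weighted distance to a random point is a form of weighted consistent hashing (Schindelhauer & Schomaker, 2005). The hash is a polynomial variant of universal hashing (Carter & Wegman, 1979).

## 7 Conclusion and Limitations

In the GLI model, the statistical cost of an input-keyed table is set by a minimum cut through the data. It reaches the worst-case count when keys are used evenly, and it can be far smaller when they are skewed.

The results concern one binary label per independent prompt, and they are minimax over the labels. They say nothing about what gradient descent finds. The lower bounds use a designed backbone and positional encoding, with exact arithmetic even when the table is quantised. The constants are not optimised. We do not prove the realisable lower bound for quantised tables or heavy prompts, or an upper bound for real tables under softmax or normalisation.

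## References

S. Agrawal, M. Zadimoghaddam, V. Mirrokni. Proportional allocation: Simple, distributed, and diverse matching with high entropy. *ICML*, 2018.

Anonymous. Cheap in memory, not in capacity: Depth-weighted sample complexity of gated lookup injection. Submitted to ICLR 2027, 2026.

P. Bartlett, V. Maiorov, R. Meir. Almost linear VC dimension bounds for piecewise polynomial networks. *NeurIPS*, 1998.

P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

G. Benedek, A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 1991.

J. Carter, M. Wegman. Universal classes of hash functions. *JCSS*, 1979.

Y. Chen et al. Beyond N-gram: Data-aware X-GRAM extraction for efficient embedding parameter scaling. arXiv:2604.21724, 2026.

X. Cheng et al. Conditional memory via scalable lookup. arXiv:2601.07372, 2026.

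L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

E. Eisenberg, D. Gale. Consensus of subjective probabilities: The pari-mutuel method. *Annals of Mathematical Statistics*, 1959.

S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 1980.

P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

A. Golovnev, D. Pál, B. Szörényi. The information-theoretic value of unlabeled data in semi-supervised learning. arXiv:1901.05515, 2019.

Google DeepMind. Gemma 3n model overview, 2025.

D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.

M. Hutter. Learning curve theory. arXiv:2102.04074, 2021.

T. Kajitsuka, I. Sato. On the optimal memorization capacity of Transformers. *ICLR*, 2025.

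N. Megiddo. Optimal flows in networks with multiple sources and sinks. *Mathematical Programming*, 1974.

V. Papageorgiou. Optimal allocation of embedding dimensions under finite-sample constraints. arXiv:2608.24592, 2026.

C. Schindelhauer, G. Schomaker. Weighted distributed hash tables. *SPAA*, 2005.

A. Suzuki et al. Tight and fast generalization error bound of graph embedding in metric space. arXiv:2305.07971, 2023.

G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 1968.

C. Yang, N. Srebro, Z. Li. Tight sample complexity of Transformers. *COLT*, 2026. arXiv:2606.09731.

## A Proof of the Upper Bound

We use three standard facts.

- **Sign counting** (Warren, 1968; Goldberg & Jerrum, 1995). For $M\ge\nu$, any $M$ polynomials of degree at most $\Delta$ in $\nu$ real variables take at most $(8e\Delta M/\nu)^\nu$ sign vectors in $\{-,0,+\}^M$.
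- **Chaining** (see Devroye & Lugosi, 2001). A class of VC dimension $v$ on $n$ points satisfies $\mathbb E\sup_f\sum_i\epsilon_if(x^i)\lesssim\sqrt{vn}$.
- **One-inclusion** (Haussler et al., 1994). There is a learner, independent of $P$, whose expected error from $N$ realisable examples is $\lesssim\mathbb E\,\mathrm{VCdim}(\mathcal G|_S)/(N+1)$. Here $S$ consists of $N+1$ independent draws from $P$.

### A.1 Prompts over a set of keys

**Lemma 8.** *For every $A\subseteq[K]$, $\mathrm{VCdim}(\mathcal F_\beta|_{A^T})\lesssim c|A|$ and $\mathrm{VCdim}(\mathcal F|_{A^T})\lesssim c|A|+V$.*

*Proof.* Suppose $n$ prompts in $A^T$ are shattered. Only the rows in $A$ matter. Call slice $\ell$ *short* if $b\le(L-\ell+1)\log T$. The short slices of these rows have $2^s$ settings in total. Fix one setting.

Treat the other entries of these rows as real variables, together with the backbone in the case of $\mathcal F$. Let $\nu_\ell$ count the variables in blocks $1,\dots,\ell$, with the read-out placed in block $L$. Put $\Phi=\sum_\ell\nu_\ell$. Then $s+\Phi\log T$ equals $c|A|$ for $\mathcal F_\beta$ and is $c|A|+O(V)$ for $\mathcal F$. If $\Phi=0$ then $n\le s$. So we may assume $\Phi>0$ and $n\ge\max\{\Phi,2s\}$.

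Partition the variable space in execution order. Block $\ell$ has at most four rounds of decisions: score comparisons, two ReLU layers, and the gate. The read-out adds one last round. Once earlier decisions are fixed, each block raises the degree of the hidden states by $O(1)$, since the second factor of the product in (2) is affine in the variables. A round in block $\ell$ is therefore decided by at most $nT^4$ polynomials of degree $O(T)$ in $\nu_\ell$ variables. Sign counting gives

$$\frac n2\le n-s\le5\sum_{\ell:\,\nu_\ell>0}\nu_\ell\log\frac{CnT^5}{\nu_\ell}\le5\Phi\log\frac{CnT^6}{\Phi}.$$

The last step uses Jensen's inequality and $L\le T$. Hence $n/\Phi\lesssim\log T$. □

### A.2 Proof of Theorem 2

Let $(\mathcal G,D)$ be $(\mathcal F_\beta,D_P)$ or $(\mathcal F,\bar D_P)$. We first find, for each $t>0$, a set $X_t$ of prompts with

$$\mathrm{VCdim}(\mathcal G|_{X_t})+tP(X_t^c)\lesssim D(t).\tag{5}$$

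For $t<1$ take $X_t=\emptyset$, since $D_P(t)=t$. For $t\ge1$, let $A$ attain the minimum in (1) and take $X_t=A^T\cup\{x:tP(x)\ge1\}$. Adding a point raises the VC dimension by at most one. So Lemma 8 gives (5) for $\mathcal F_\beta$, and also for $\mathcal F$ when $D^{\rm bb}_P(t)=V$. For $\mathcal F$ when $D_P^{\rm bb}(t)<V$, take $X_t=\{x:tP(x)\ge1\}$ instead.

For any set $S$,

$$\mathrm{VCdim}(\mathcal G|_S)\le\mathrm{VCdim}(\mathcal G|_{X_t})+|S\setminus X_t|.$$

With $P$ uniform on $S$ and $t=|S|$ this proves (a). With $S$ a sample of size $N+1$ and $t=N$, taking expectations and applying the one-inclusion bound proves (d).

Now put $t_j=2^{-j}N$ and $Y_j=X_{t_j}\setminus\bigcup_{i>j}X_{t_i}$ for $j\ge0$. These sets are disjoint and cover $X_N$. By (5) at $t_j$ and at $t_{j+1}$, the VC dimension on $Y_j$ is $\lesssim D(t_j)$ and $P(Y_j)\lesssim D(t_j)/t_j$. By chaining, a sample with empirical law $\hat P$ has Rademacher complexity

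$$\lesssim\ \hat P(X_N^c)+\sum_{j\ge0}\sqrt{D(t_j)\hat P(Y_j)/N}.$$

This is $\lesssim\sum_jD(t_j)/\sqrt{t_jN}$ when $P=\hat P$. By Jensen's inequality the same bound holds in expectation for a sample drawn from $P$. Since $D$ is nondecreasing and $D(t/2)\ge D(t)/2$, the sum is $\lesssim\Gamma_N(D)$. This proves (b).

By symmetrisation, the expected excess risk of any empirical risk minimiser is at most twice the expected Rademacher complexity. This proves (c). □

## B Proof of the Lower Bound

Fix a prime $Q\in[T/4,T/2]$. Put $c_0=\gamma c$, where the absolute constant $\gamma\in(0,1]$ is chosen in Section B.5. The constants $C_1,C_2\ge1$ below depend on neither $\gamma$ nor $C_0$. In Sections B.1, B.2 and B.5, prompts range over the support of $P$.

### B.1 Prices

**Lemma 9.** *There are flows $f_{xk}\ge0$ and prices $\lambda_k\ge0$ with the following properties. Write $u_x=\sum_kf_{xk}$ and $\tau(x)=u_x/P(x)$. Let $\lambda(x)$ be the least price of a key in $x$, and let $\mathcal K(x)$ be the set of keys in $x$ with that price.*

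1. *$0<u_x\le1$, $\sum_xf_{xk}\le c_0$, and $f_{xk}=0$ unless $k\in\mathcal K(x)$.*
2. *$1/\tau(x)=\max\{P(x),\lambda(x)\}$.*
3. *$\mathbb E_{x\sim P}\min\{\tau(x),t\}\ge\gamma D_P(t)$ for every $t>0$.*

*Proof.* Maximise $\sum_xP(x)\ln u_x$ over flows from prompts to their keys, subject to $u_x\le1$ and $\sum_xf_{xk}\le c_0$. The maximum exists and has every $u_x>0$. The constraints are linear, so there are multipliers $\mu_x,\lambda_k\ge0$, vanishing on slack constraints, such that

$$P(x)/u_x\le\mu_x+\lambda_k\quad\text{for every key }k\text{ in }x,\qquad\text{with equality if }f_{xk}>0.$$

This gives part 1, and $1/\tau(x)=\mu_x+\lambda(x)$. If $\mu_x>0$ then $u_x=1$ and $1/\tau(x)=P(x)>\lambda(x)$. Otherwise $\lambda(x)=1/\tau(x)\ge P(x)$. This is part 2.

Let $A=\{k:\lambda_k\ge1/t\}$. These keys are full and receive flow only from $A^T$, so $\sum_{x\in A^T}u_x\ge c_0|A|$. By part 2, $P(x)\min\{\tau(x),t\}$ equals $u_x$ on $A^T$ and equals $\min\{1,tP(x)\}$ elsewhere. Summing gives part 3. □

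### B.2 Routing by one quadratic per row

A *router* is a family $(g_k)_{k\in[K]}$ of polynomials of degree at most two, with integer coefficients of $O(\log^2(TK))$ bits. We require the $K$ values $g_k(U)$ to be distinct at each $U\in\{0,\dots,Q-1\}$. Let $\rho(x,U)$ be the key in $x$ that maximises $g_k(U)$. Define

$$q_{xk}=\frac{|\{U:\rho(x,U)=k\}|}{Q},\qquad\mathrm{load}_k=\sum_yu_yq_{yk}.$$

**Lemma 10.** *There is a random router such that always $\rho(x,U)\in\mathcal K(x)$, and $\mathbb E\sum_kq_{xk}\,\mathrm{load}_k\le C_1c_0$ for every $x$.*

*Proof.* *Step 1: weights.* For $\phi\in(-\infty,0]^K$ let

$$F(\phi)=\sum_xu_x\ln\sum_{k\in\mathcal K(x)}e^{\phi_k}-2c_0\sum_k\phi_k.$$

The logarithm is at least $\sum_k(f_{xk}/u_x)\phi_k$, so $F(\phi)\ge c_0\sum_k|\phi_k|$. Hence a minimiser $\phi$ exists. Put $w_k=e^{\phi_k}\le1$. Put $a_{xk}=w_k/\sum_{j\in\mathcal K(x)}w_j$ for $k\in\mathcal K(x)$, and $a_{xk}=0$ otherwise. Optimality gives

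$$\sum_xu_xa_{xk}\le2c_0,\quad\text{with equality if }\phi_k<0.\tag{6}$$

To bound the weights from below, let $A_s=\{k:w_k\le(2TK)^{-s}\}$. For $s\ge1$, sum the equality in (6) over $A_s$. Prompts with $\mathcal K(x)\subseteq A_{s-1}$ contribute at most $c_0|A_{s-1}|$, by Lemma 9(1). Every other prompt has $\sum_{k\in A_s}a_{xk}\le1/(2K)$, and $\sum_xu_x\le c_0K$. Thus $2|A_s|\le|A_{s-1}|+\frac12$, and by integrality $|A_s|\le|A_{s-1}|/2$. So $A_s$ is empty for $s>\log K$, and $1/w_k\le2^{O(\log^2(TK))}$.

*Step 2: random centres.* Draw independent uniform $z_k\in[0,1]$ and set

$$\tilde g_k(U)=-2\big(\max_jw_j^{-2}\big)\,\big|\{j:\lambda_j<\lambda_k\}\big|-(U/Q-z_k)^2/w_k^2.$$

The winning key of $x$ lies in $\mathcal K(x)$, and it minimises $|U/Q-z_k|/w_k$ there.

Fix $k\in\mathcal K(x)$, condition on $z_k$, and write $\xi_U=|U/Q-z_k|\le1$. Another key $j\in\mathcal K(x)$ loses to $k$ with probability at most $\exp(-\xi_Uw_j/w_k)$, independently over $j$. So $k$ wins for $(x,U)$ with probability at most $\exp(1-\xi_U/a_{xk})$.

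The probability that two events both occur is at most the geometric mean of their probabilities. If also $k\in\mathcal K(y)$, then $k$ wins for both $(x,U)$ and $(y,U')$ with probability at most

$$e\cdot e^{-\xi_U/(2a_{xk})}\cdot e^{-\xi_{U'}/(2a_{yk})}.$$

For every $z_k$, the middle factor averages over $U$ to at most $\frac2Q\sum_{n\ge0}e^{-n/(2a_{xk}Q)}\le4a_{xk}+2/Q$. For every $U'$, the last factor averages over $z_k$ to at most $4a_{yk}$. Hence, including the case $y=x$,

$$\mathbb E[q_{xk}q_{yk}]\le4e\,(4a_{xk}+2/Q)\,a_{yk}.$$

Multiply by $u_y$, then sum over $y$ and over the at most $T\le4Q$ keys of $\mathcal K(x)$. By (6) the total is at most $96e\,c_0$.

*Step 3: rounding.* Let $\varepsilon=(6K^2T)^{-2}$. For fixed $U$ and $j\ne k$, the event $|\tilde g_k(U)-\tilde g_j(U)|\le\varepsilon$ confines $(U/Q-z_k)^2$, given $z_j$, to an interval of length at most $2\varepsilon$. It therefore has probability at most $3\sqrt\varepsilon$. With probability at least $\frac12$ none of these events occurs. Condition on this, which at most doubles the expectations above.

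Multiply all $\tilde g_k$ by $4T^2/\varepsilon$ and round the coefficients to integers. Each value moves by at most $T^2$, so all comparisons are preserved. By Step 1 the coefficients have $O(\log^2(TK))$ bits. □

### B.3 Hashing a prompt

Let $\omega$ generate $\mathbb F_Q^\times$, and let $i',i''$ be the two digits of position $i$ in base $\lceil\sqrt T\rceil$. With independent uniform seeds $s_0\in\mathbb F_Q$ and $s_{r,k},s'_r,s''_r\in\{0,\dots,Q-2\}$, define

$$\chi(x)=s_0+\sum_{r=1}^3\sum_{i=0}^{T-1}\omega^{\,s_{r,x_i}+s'_ri'+s''_ri''}\pmod Q.\tag{7}$$

**Lemma 11.** *Each $\chi(x)$ is uniform. For $x\ne y$, the pair $(\chi(x),\chi(y))$ takes each value with probability at most $2/Q^2$.*

*Proof.* Choose a key $k$ whose sets of positions in $x$ and $y$ differ. The polynomial

$$\sum_i\big(\mathbf 1[x_i=k]-\mathbf 1[y_i=k]\big)X_1^{i'}X_2^{i''}$$

is nonzero over $\mathbb F_Q$ and has degree at most $2\sqrt T$. By the Schwartz–Zippel lemma, it vanishes at all three points $(\omega^{s'_r},\omega^{s''_r})$ with probability at most $(2\sqrt T/(Q-1))^3$.

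If it is nonzero at the $r$th point, then $\chi(x)-\chi(y)$ is a nonconstant affine function of $\omega^{s_{r,k}}$, which is uniform on $\mathbb F_Q^\times$. So the difference takes each value with probability at most $1/(Q-1)+O(T^{-3/2})\le2/Q$. Finally, $s_0$ is uniform and independent of all the other seeds. □

For $n\le Q^3$, a *hashed index of range $n$* is obtained by reading three independent copies of $\chi(x)$ as a base-$Q$ number and reducing it modulo $n$. At most $2Q^6/n$ pairs of such numbers are congruent, and each pair has probability at most $8/Q^6$. So two distinct prompts receive the same index with probability at most $16/n$.

### B.4 The witness

Let $\psi(x)=\sum_i2^{Tx_i+i}$. This map is injective and integer-valued. It is needed only for (d).

**Lemma 12.** *There are a backbone $\beta^*$, a finite set $\mathcal I$, and random maps $U:[K]^T\to\{0,\dots,Q-1\}$ and $\eta:[K]^T\to\mathcal I$, none depending on $P$, with the following properties.*

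1. *Each $U(x)$ is uniform. For $x\ne y$ and any $U_1,U_2$,*
$$\Pr[U(x)=U_1,\ U(y)=U_2,\ \eta(x)=\eta(y)]\le C_2/(cQ^2).$$
2. *Fix any outcome of the maps, any router and any $Y:[K]\times\mathcal I\to\{0,1\}$. Write $\rho(x)=\rho(x,U(x))$. Then $x\mapsto Y(\rho(x),\eta(x))$ belongs to $\mathcal F_{\beta^*}$.*
3. *If $b=\infty$, so does $x\mapsto Y(\rho(x),\eta(x))\,\mathbf 1[\psi(x)\le\theta_{\rho(x)}]$, for any integers $\theta_k$.*

*Proof.* Put $B=\lfloor\frac12\log T\rfloor$ and $G=2^{B+1}$. The encoding of position $i$ consists of

$$1,\quad i,\quad i^2,\quad i',\quad i'',\quad\mathbf 1[i\ge T/2],\quad\omega^i\bmod Q,\quad2^i,\quad\text{bit number }(i\bmod B)\text{ of }\lfloor i/B\rfloor.$$

We set $P_{\rm proj}=0$. Every gate reads a nonnegative positional coordinate, which is the constant $1$ unless stated otherwise. Unused sublayers output zero. Let $\ell_1=\min\Lambda$. A set-up phase occupies layers $\ell_1+1,\dots,\ell_*$, where $\ell_*-\ell_1$ is an absolute constant.

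*Data layout.* We use slice $\ell_1$, with *ready time* $\hat\ell_1=\ell_*$. We also use every slice $\ell\in\Lambda$ with $\ell_*<\ell\le L-3$, with ready time $\hat\ell=\ell$.

A *word* consists of $\sigma=\max\{1,\lceil(B+1)/b\rceil\}$ entries, which $P_{\rm out}$ combines linearly. In each row, a used slice holds $m=\lfloor p/(10\sigma)\rfloor$ words. By (3), $m\asymp p/\sigma$. A word of slice $\ell$ represents

$$v=\sum_{n=1}^{n_\ell}\delta_nG^{-n}\in[0,\tfrac12),\qquad\delta_n\in\{0,\dots,2^B-1\},\qquad n_\ell=\min\Big\{L-\hat\ell-2,\ \Big\lfloor\frac{\sigma b}{B+1}\Big\rfloor\Big\}.$$

The integer $G^{n_\ell}v$ fits in $\sigma b$ bits. The slice thus stores $mBn_\ell$ free bits per row, and

$$mBn_\ell\gtrsim p\min\{(L-\ell+1)\log T/\sigma,\ b\}\gtrsim p\min\{(L-\ell+1)\log T,\ b\}.$$

The second step holds because $\log T/\sigma\gtrsim b$ whenever $\sigma>1$. Only $O(1)$ slices are unused, and none contributes more to $c$ than slice $\ell_1$. So each row stores $\gtrsim c$ free bits.

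Partition $\{0,\dots,\sum_\ell n_\ell-1\}$ into intervals $I_\ell$ of lengths $n_\ell$. Name each stored bit by a triple $(j,J,\iota)$. Here $j$ is the word, $J\in I_\ell$ specifies the slice and the digit, and $\iota$ is the bit within that digit. Let $\mathcal I$ be the set of these triples, and store $Y(k,\cdot)$ in row $k$.

Let $U$ be a copy of $\chi$, and let $\eta=(j,J,\iota)$ consist of three further independent hashed indices. Their ranges are at most $T^2\le Q^3$. Section B.3 bounds the probability in part 1 by $2\cdot16^3/(Q^2|\mathcal I|)$, which proves that part.

*Control entries.* Slice $\ell_1$ of row $k$ also holds the coefficients of $g_k$. For each of the ten copies of $\chi$, it holds the seeds $s_{r,k}$ and copies of $s_0,s'_r,s''_r$. When $b<\infty$, long integers are split across entries and signed integers are stored as differences. When $b=\infty$, the slice also holds $2^{Tk}$ and $\theta_k$. By (3), all of this takes at most $p/2$ entries.

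The gates on $s_r'$, $s_r''$ and $2^{Tk}$ read $i'$, $i''$ and $2^i$ respectively. The first injection therefore writes at position $i$ the exponents in (7), the seeds $s_0$, and the coefficients of $g_{x_i}$. When $b=\infty$ it also writes $2^{Tx_i+i}$ and $\theta_{x_i}$. These coordinates never change afterwards. Every used slice writes its words into the same $m$ coordinates, called the *buffer*.

*Lookups.* For any affine function $\zeta$ of the querying state, a head can give position $i$ the score $2\zeta i-i^2$. It then selects the visible position nearest to $\zeta$ and can copy any coordinate from it. We call this a *lookup at $\zeta$*.

Let $n$ be a fixed positive integer and let $0\le y<nQ$ be an integer. The unique integer nearest to $(y+\frac12)/n-\frac12$ is $\lfloor y/n\rfloor<Q$. So one lookup from a position $i\ge T/2$ makes $y\bmod n$ an affine function of the state. Using the moduli $nQ^2,nQ,n$ in turn reduces any integer $0\le y<Q^3$ modulo $n$.

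*Set-up.* Each position $i\ge T/2$ copies the exponents of position $i-T/2$. It reduces those and its own modulo $Q-1$, and looks up the corresponding powers of $\omega$.

The last position averages these powers over $i\ge T/2$, using the indicator coordinate as the score. It multiplies by $T/2$, adds $s_0$, and reduces modulo $Q$. It then forms $U,j,J,\iota$ and looks up $U^2$. Every integer reduced here is below $Q^3$.

A *routing head* has query $(1,U,U^2)$ and uses the coefficients of $g_{x_i}$ as the key vector of position $i$. From the last position it selects exactly the occurrences of $\rho(x)$. When $b=\infty$, one such head fetches $\theta_{\rho(x)}$, and a uniform head computes $\psi(x)/T$.

There are $O(1)$ operations in this phase. Each gets its own layer and a fresh coordinate.

*Reading.* The last position keeps registers $R$, $t^*$ and $\mathrm{out}$, all initially zero. In each layer $t$ with $\ell_*<t<L$, one head performs a lookup at $GR$ and writes the selected position number to $\delta$. The other heads have total dimension at least $d/2\ge m$. They act as routing heads and copy the buffer of $\rho(x)$ into scratch coordinates $v_0,\dots,v_{m-1}$. All occurrences of a key have the same buffer, so ties do no harm. The FFN then makes the simultaneous updates

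$$\begin{aligned}R&\leftarrow GR-\delta+\textstyle\sum_{j'}\mathrm{ReLU}\big(v_{j'}-|j'-j|-\mathrm{dist}(J,I_\ell)\big),\\ t^*&\leftarrow t^*+\mathrm{ReLU}\big(t+1+J-\min I_\ell-T^3\,\mathrm{dist}(J,I_\ell)\big),\\ \mathrm{out}&\leftarrow\mathrm{out}+\mathrm{ReLU}\big(\delta-G\,|t-t^*|\big).\end{aligned}$$

The terms containing $I_\ell$ are present only when $t=\hat\ell+1$ for a used slice $\ell$. The FFN also clears $\delta$, the scratch and the buffer at every position, before that layer's injection. Its first hidden layer forms the absolute values and distances, and its second forms the outer ReLUs. Each needs at most $6m+O(1)\le d$ units. The residual stream needs $2m+O(1)\le d$ coordinates.

Suppose $J$ is the $n$th element of $I_\ell$. The register $R$ stays zero until layer $\hat\ell+1$. That layer loads word $j$ of slice $\ell$ of row $\rho(x)$, and sets $t^*=\hat\ell+1+n\le L-1$. No other layer loads anything.

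From then on, $GR$ equals the next digit plus a remainder in $[0,\frac12)$. The lookup returns that digit, and the update keeps the remainder. So $\delta=\delta_n$ in layer $t^*$. This is the only layer that changes $\mathrm{out}$, because $\delta<G$.

Layer $L$ performs a lookup at $B\cdot\mathrm{out}+\iota<T$ and reads the last positional coordinate. This is bit $\iota$ of $\delta_n$, namely $Y(\rho(x),\eta(x))$. The logit is this bit minus $\frac12$. When $b=\infty$ we also subtract $\mathrm{ReLU}(\psi(x)-\theta_{\rho(x)})$. This gives part 3, and taking every $\theta_k$ large gives part 2. □

### B.5 Proof of Theorem 3 for the frozen backbone

Take $\gamma=1/(2C_1C_2)$. Draw the router of Lemma 10 and the maps of Lemma 12 independently. A *cell* is a nonempty fibre of $x\mapsto(\rho(x),\eta(x))$ on the support of $P$. Let $W(x)$ be the cell of $x$. By Lemma 12(2), every labelling of the cells is realised. By Lemma 12(1), for a fixed router and $x\ne y$,

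$$\Pr[\rho(x)=k]=q_{xk},\qquad\Pr[\rho(x)=\rho(y)=k,\ \eta(x)=\eta(y)]\le\frac{C_2}{c}\,q_{xk}q_{yk}.\tag{8}$$

*Cells are light.* Let $Z_x$ be the sum of $u_y$ over the other prompts $y$ in $W(x)$. By (8) and Lemma 10, $\mathbb EZ_x\le C_1C_2\gamma=\frac12$. So $Z_x<1$ with probability at least $\frac12$.

On that event each such $y$ has $u_y<1$, so Lemma 9(2) gives $P(y)=u_y\lambda(y)$. Both prompts are routed to the same key, which is cheapest for each, so $\lambda(y)=\lambda(x)\le1/\tau(x)$. Since also $P(x)\le1/\tau(x)$,

$$\Pr\big[P(W(x))\le2/\tau(x)\big]\ge\tfrac12\qquad\text{for every }x.\tag{9}$$

*Part (a).* Take $P$ uniform on $S$. The number of cells is $\mathbb E_{x\sim P}[1/P(W(x))]$. By (9) and Lemma 9(3), its expectation is at least $\frac14\mathbb E_x\tau(x)\ge\frac\gamma4D_P(|S|)$. Choosing one prompt from each cell gives a shattered set.

*Parts (b) and (c).* Put

$$\Sigma=\sum_W\min\big\{P(W),\sqrt{P(W)/N}\big\}=\mathbb E_{x\sim P}\min\big\{1,(NP(W(x)))^{-1/2}\big\}.$$

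Direct integration gives $\int_0^N\min\{\tau,t\}\,t^{-3/2}dt\le4\sqrt{\min\{\tau,N\}}$. Together with (9) and Lemma 9(3), this yields

$$\mathbb E\Sigma\ge\frac{\mathbb E_x\sqrt{\min\{\tau(x),N\}}}{2\sqrt{2N}}\ge\frac{\gamma}{8\sqrt2}\,\Gamma_N(D_P).$$

Fix an outcome with $\Sigma$ at least this large.

For (b), take $P=\hat P$ and label each cell by the sign of its Rademacher sum. A sum of $n$ independent signs has expected positive part at least $\sqrt{n/8}$, by Khintchine's inequality. So the Rademacher complexity is at least $\Sigma/\sqrt8$.

For (c) we use Assouad's argument. Let $\varepsilon_W=\frac14\min\{1,(NP(W))^{-1/2}\}$. Give prompts in $W$ the label $1$ with probability $\frac12\pm\varepsilon_W$, with an independent uniform sign for each cell. The Bayes classifier lies in $\mathcal F_{\beta^*}$.

Changing one sign changes the law of the sample by Kullback–Leibler divergence at most $16NP(W)\varepsilon_W^2\le1$. By Pinsker's inequality, any learner then disagrees with the Bayes classifier at each $x\in W$ with probability at least $(1-2^{-1/2})/2$. A disagreement costs $2\varepsilon_W$. So the average excess risk is $\gtrsim\sum_WP(W)\varepsilon_W=\Sigma/4$.

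*Part (d).* Put $r_k=\sum_xP(x)q_{xk}$, and call $k$ *good* if $\mathrm{load}_k\le c$. Since $c\ge2C_1c_0$, Lemma 10 and Markov's inequality give $\mathbb E\sum_{k\text{ good}}q_{xk}\ge\frac12$ for every $x$. Hence

$$\mathbb E\sum_k\min\{r_k,c/N\}\ \ge\ \mathbb E\sum_{k\text{ good}}\sum_xq_{xk}\min\{P(x),u_x/N\}\ \ge\ \frac{\gamma D_P(N)}{2N}.$$

Fix a router for which $\sum_k\min\{r_k,c/N\}$ is at least the right side. The map $\psi$ is injective and $P(x)\le1/N\le c/N$. So we can choose integers $\theta_k$ with

$$\min\{r_k,c/N\}\le r'_k:=\sum_{x:\,\psi(x)\le\theta_k}P(x)q_{xk}\le2c/N.$$

Remove from the cells all prompts with $\psi(x)>\theta_{\rho(x)}$, and put $r=\sum_kr'_k$. Take expectations over the hashes. By (8), the trimmed cells satisfy

$$\mathbb E\sum_WP(W)=r,\qquad\mathbb E\sum_WP(W)^2\le\frac rN+\frac{C_2}c\sum_k(r'_k)^2\le\frac{C_3r}N,$$

where $C_3=1+2C_2$. Apply Jensen's inequality with weights $P(W)/r$. For $N\ge C_0\ge2C_3$ it gives

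$$\mathbb E\sum_WP(W)(1-P(W))^N\ge r(1-C_3/N)^N\ge re^{-2C_3}.$$

Fix hashes that attain this bound. Label the trimmed cells by independent fair bits and all other prompts by $0$. By Lemma 12(3), these targets lie in $\mathcal F_{\beta^*}$. A learner errs with probability $\frac12$ on a cell that contains no training prompt. So its average risk is at least $\frac12re^{-2C_3}\gtrsim D_P(N)/N$. □

### B.6 Proof of Theorem 3 for the trainable backbone

Assume $\min\Lambda\le L/2$. We modify Lemma 12 so that the words are stored in the FFNs. Keep the hash seeds in the first slice, and drop the router and the buffer. Put $m=\lfloor d/20\rfloor$, and compute one more hashed index $j_0$, of range $m$.

In each layer $\ell$ with $\ell_*<\ell\le L-3$, add the second-layer units $\mathrm{ReLU}(1-|j'-j_0|)$ for $0\le j'<m$. Exactly one of them equals $1$, and the rest vanish. The outgoing weights of each unit write $m$ words of $n_\ell=L-\ell-2$ digits into the scratch. Layer $\ell+1$ reads the scratch as before. The FFNs still have at most $d$ units per hidden layer.

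This stores $m^2B\sum_\ell n_\ell\gtrsim V$ free bits, addressed by $\eta=(j_0,j,J,\iota)$. After enlarging $C_2$, two distinct prompts share an address with probability at most $C_2/V$. Every function of $\eta(x)$ lies in $\mathcal F$. When $b=\infty$, so does its product with $\mathbf 1[\psi(x)\le\theta]$.

Now apply Sections B.1 and B.5 as if every prompt contained one common key $0$ and no other, with capacity $V$ in place of $c$. The router is trivial: $q_{x0}=1$ and $\mathrm{load}_0\le\gamma V$. The minimum in (1) becomes $D_P^{\rm bb}$. So the lower bounds hold for $\mathcal F$ with $D^{\rm bb}$.

They also hold with $D$, because $\mathcal F\supseteq\mathcal F_{\beta^*}$ and all four quantities are monotone in the class. The larger of the two bounds is at least half their sum. □

## C Proofs of the Remaining Consequences

*Proof of Proposition 6.* Use the construction of Section B.6 with $m=\lfloor p/10\rfloor$ and with $j_0$ of range $K'\le Q^3$. Let the memory replace the added FFN units. Give row $j'$ the key vector $(2j',-j'^2)$ and use the query $(j_0,1)$. This selects row $j_0$, whose entries supply the $m$ words.

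There are now $\gtrsim V':=K'pL^2\log T$ free bits. So the lower bound (c) holds with $D^{\rm bb}$, with $V'$ in place of $V$. That profile equals $\min\{V',t\}$ for $t\le N$, which gives the claim. □

*Proof of Corollary 7.* Here $c=bp|\Lambda|$. The rows in $A$ have $2^{c|A|}$ settings, so for any fixed function the VC dimension on $A^T$ is at most $c|A|$. Section A.2 uses nothing else about the backbone.

For the lower bound, replace each head of $\beta^*$ by a softmax head and multiply its scores by a factor tending to infinity. All hidden states stay bounded. Consider the head evaluations used in the proof of Lemma 12. Each either has a unique maximiser, or has ties only among positions with identical key vectors. Those key vectors consist of positional or injected control coordinates, which attention never changes.

By induction over layers, the outputs of these evaluations converge to their hard-attention values. So the logit converges to $\pm\frac12$ with the correct sign. There are finitely many tables and prompts, so one finite factor preserves every classifier of Lemma 12(2). Section B.5 then applies unchanged. □
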